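\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{\bf Omnibus Tests for High-dimensional Independence in Linear Factor Models: Optimal Sample Size Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many paired observations are needed to detect every form of dependence between two $p$-dimensional vectors that follow a linear factor model. The factors are independent, their moments of order $k\geqslant4$ are bounded by a constant larger than the normal value, and the variance matrices have bounded spectral norm. The number of factors, their laws and their loadings are otherwise arbitrary. Dependence is measured by the total variation distance between the joint law and the product of its marginals, after Gaussian smoothing at any fixed scale. At a fixed separation, the minimax sample size is $p^{2+2/(\min\{k,10\}-2)}$ up to logarithms. This is $p^3$ under four moments, $p^{7/3}$ under eight, and $p^{9/4}$ under ten or more, whereas correlation is detected with order $p$ observations. The upper bound combines random integration of low-order cumulants with an exponentially large scan, and the level of the test holds in finite samples for every independent pair. The lower bound applies to all tests and uses exactly uncorrelated alternatives. If independence of the factors is weakened to the customary factorization of moments up to order eight, exponentially many observations are necessary.
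\end{abstract}

\section{Introduction}

Deciding whether two sets of measurements on the same subjects are related is a basic task of multivariate analysis. In fixed dimension, distance covariance \citep{SRB} and the Hilbert--Schmidt independence criterion \citep{Gretton} give tests that are consistent against every form of dependence, and minimax rates over smoothness classes are known \citep{BKS,ALMM}. These rates deteriorate quickly with the dimension. High-dimensional theory therefore works with structured populations, most often the linear factor model of \citet{BS} and \citet{CQ}, in which the data are linear combinations of an arbitrary number of latent factors.

Linear dependence in high dimensions is well understood. For normal vectors of dimension $p$, a cross-covariance of fixed Frobenius norm is detectable when the sample size $n$ is of order $p$, and not before \citep{RISW,HanShen}. Nonlinear dependence is much less clear. \citet{ZZYS} found that distance and kernel statistics reduce to measures of correlation when $p$ is large relative to $n$, and \citet{GFLS} showed that distance correlation detects a particular uncorrelated alternative when $n/p^2\to\infty$. For these reasons \citet{HS} test uncorrelatedness directly in the factor model, using the random integration of \citet{Jiang}. \citet{ZZYS} ask whether an omnibus test can be constructed when $n$ grows faster than $p$.

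For independent factors, the population version of this question is settled by the theorem of \citet{Darmois} and \citet{Skitovich}: two uncorrelated vectors are independent exactly when they share no non-normal factor. That theorem gives no sample size. Results on independent component analysis \citep{GVX,AY} do not give one either, because they need identifiable loadings and factors that are quantifiably non-normal. In the general model the number of factors is unbounded, each factor may be nearly normal, and their effects may cancel. The recent test of \citet{LWL} concerns a different hypothesis, the fit of the independent component model itself.

This paper answers the question for the factor model. Assume that the factors are independent with $k\geqslant4$ bounded moments and that the variance matrices are bounded (Assumption~\ref{A}). Measure dependence by Gaussian-smoothed total variation, with the smoothing scale and the separation held fixed. We prove that the optimal sample size is $p^{a(k)}$ up to logarithmic factors, where
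\begin{equation}\label{exponent}
a(k)=2+\frac{2}{\min\{k,10\}-2}.
\end{equation}
Thus polynomially many observations suffice, however many factors there are. With the eight moments used by \citet{HS} the exponent is $7/3$. It reaches $9/4$ at ten moments, and further moments do not lower it. These results concern sample size only, and our test is not computationally efficient.

The exponent has a simple heuristic explanation. If $d$ factors point in generic directions, each has squared loading $\tau\approx p/d$, and locating them costs about $pd$ observations when their total effect is of order one. They can produce an effect of this size through fifth cumulants if $d\tau^5\gtrsim1$, or through rare large values if $d\tau^{k/2}\gtrsim1$. The largest such $d$ gives \eqref{exponent}. Cumulants of order at most four can be produced by still more factors, but random integration detects them with order $p^2$ observations without locating any factor.

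The main difficulty is that the marginal laws also have third and fourth cumulants, which are too rich to enumerate at the required cost. We show that they can be changed by adding an independent noise vector of small variance. This noise depends on the unknown law. However, adding noise averages over translations, so it is enough to scan over translates of a fixed family of functions. We believe this step is new. The other tools are the cumulant formula of \citet{Good}, cumulant expansions in the style of \citet{Barbour}, Maurey's sampling argument \citep{Pisier}, moment matching for normal mixtures \citep{GV}, and the comparison sets of \citet{Yatracos}. The lower bounds superpose many copies of the hidden-direction construction of \citet{DKS}.

Section~\ref{procedures} constructs the test. Section~\ref{theory} gives its size and power and the matching lower bounds, and Section~\ref{conclusion} concludes. All proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of tensors. The letter $G$ denotes a standard normal variable or vector, independent of everything else, and $\varphi$ is its density. A variable is standardized if it has mean zero and variance one, and $\kappa_m$ denotes its $m$th cumulant. Limits are taken as $p\to\infty$.

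\section{Testing procedures}\label{procedures}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ of $p$-dimensional vectors with variance matrices $\Sigma_1,\Sigma_2$ and cross-covariance $\Sigma$. Put $D=2p$. Let $P$ be the law of $(X,Y)$ on $\R^D$, and let $P^\circ$ be the product of the laws of $X$ and $Y$. Fix a real number $k\geqslant4$ and a constant $B>\E|G|^k$, where $G$ is scalar.

\begin{assumption}\label{A}
$X=\mu_1+\Gamma_1Z$ and $Y=\mu_2+\Gamma_2Z$, where $Z=(Z_1,\ldots,Z_d)'$ for some finite $d$, and:

(1) $Z_1,\ldots,Z_d$ are independent and standardized, with $\E|Z_j|^k\leqslant B$;

(2) $\Sigma_1\preceq I_p$ and $\Sigma_2\preceq I_p$.
\end{assumption}

Let $\mathcal P_k$ be the set of such laws. The means, the loadings and $d$ are unknown. The factors may have different laws, which may be discrete or normal. Condition (2) fixes the unit of measurement.

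For $s>0$ write $\N_s=\N(0,s^2I_D)$ and
\[
\TV_s(P,R)=\TV(P*\N_s,R*\N_s).
\]
Smoothed distances of this kind are studied by \citet{GGNP}. Fix any $\sigma>0$ and $\eps\in(0,1)$. We test
\begin{equation}\label{problem}
\mathcal H_0:\ P=P^\circ\qquad\text{against}\qquad\mathcal H_1:\ \TV_\sigma(P,P^\circ)\geqslant\eps .
\end{equation}
The distance in \eqref{problem} vanishes only under independence. For normal laws in $\mathcal P_k$ it is comparable to $\min\{1,\|\Sigma\|\}$ \citep{DMR}, so it extends the usual scale for tests of uncorrelatedness. Smoothing is needed because the factors need not have densities: a finely discretized normal factor can make the unsmoothed distance close to one while leaving no trace in a sample of given size.

Let $K_m(P)$ be the $m$th cumulant tensor of $P$. Random integration of the projected cumulants gives
\[
Q_m:=\int\big\langle K_m(P)-K_m(P^\circ),\,\xi_1\otimes\cdots\otimes\xi_m\big\rangle^2\prod_{l=1}^m\varphi(\xi_l)\,d\xi_l=\|K_m(P)-K_m(P^\circ)\|^2 .
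\]
Here $Q_2=2\,\tr(\Sigma\Sigma')$ is twice the unweighted criterion of \citet{HS}. The next theorem says that any dependence missed by $Q_3$ and $Q_4$ is seen by a member of one fixed family of bounded functions. We write $Pf=\int f\,dP$.

\begin{theorem}\label{witness}
There are $\delta,C>0$, depending only on $(k,B,\sigma,\eps)$, with the following property. For all large $p$ there is a finite family $\mathcal W$ of functions from $\R^D$ to $[0,1]$ with
\[
\log|\mathcal W|\leqslant Cp^{a(k)}\log p,
\]
such that every $P\in\mathcal P_k$ with mean of norm at most $D$ and $\TV_\sigma(P,P^\circ)\geqslant\eps$ satisfies at least one of the following:

(1) $Q_m>\delta^2$ for some $m\in\{3,4\}$ with $2m<k$;

(2) $Pf-P^\circ f\geqslant\eps/2$ for some $f\in\mathcal W$.
\end{theorem}

We now define the test at level $\alpha\in(0,1)$. Let $n_0=\lfloor(n-1)/3\rfloor$, $V_0=(X_n,Y_n)$, and
\[
V_i=(X_{3i},Y_{3i})-V_0,\qquad V_i^\circ=(X_{3i-1},Y_{3i-2})-V_0,\qquad i=1,\ldots,n_0 .
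\]
Given $V_0$, these are independent samples from $P$ and $P^\circ$, both translated by $-V_0$. With $\omega=e^{2\pi\mathrm i/m}$, define the translation-invariant kernel
\begin{equation}\label{good}
\hat K_m(v_1,\ldots,v_m)=\frac1m\,\mathrm{Re}\Big[\Big(\sum_{l=1}^m\omega^lv_l\Big)^{\otimes m}\Big].
\end{equation}
Let $q=\lceil\log_2(6/\alpha)\rceil$ and suppose $n_0\geqslant8q$. For each $m\in\{2,3,4\}$, form $2q$ disjoint batches of indices, each consisting of $\lfloor n_0/(2qm)\rfloor$ disjoint groups of size $m$. Let $\hat\Delta_{m,l}$ be the average, over the groups of batch $l$, of $\hat K_m$ at the $V_i$ minus $\hat K_m$ at the $V_i^\circ$. Put
\[
\hat Q_{m,l}=\langle\hat\Delta_{m,2l-1},\hat\Delta_{m,2l}\rangle\quad(l=1,\ldots,q),\qquad
\hat S=\max_{f\in\mathcal W}\frac1{n_0}\sum_{i=1}^{n_0}\{f(V_i)-f(V_i^\circ)\}.
\]
The test $\Psi_n$ rejects $\mathcal H_0$ if
\begin{equation}\label{test}
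\max_{m\in\{2,3,4\}}\ \min_{l\leqslant q}\ \hat Q_{m,l}>0\qquad\text{or}\qquad\hat S>\sqrt{\frac{2\log(2|\mathcal W|/\alpha)}{n_0}} .
\end{equation}

\section{Asymptotic theory}\label{theory}

In this section $k,B,\sigma,\eps$ and $\alpha$ are fixed, and the positive constants $c,C$ depend only on them.

\subsection{Size and asymptotic power}

\begin{theorem}\label{size}
If $X$ and $Y$ are independent, with arbitrary laws, then $\Psi_n$ rejects with probability at most $\alpha$.
\end{theorem}

The factor model is therefore needed only for power.

\begin{theorem}\label{power}
(1) If $n\geqslant Cp^{a(k)}\log p$, the power of $\Psi_n$ tends to one uniformly over $P\in\mathcal P_k$ with $\TV_\sigma(P,P^\circ)\geqslant\eps$.

(2) If $n/p\to\infty$, its power tends to one uniformly over $P\in\mathcal P_k$ with $\|\Sigma\|\geqslant\eps$.
\end{theorem}

By part (2), the omnibus test keeps the usual rate against correlation.

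\subsection{Optimality}

\begin{theorem}\label{lower}
Suppose that
\[
n\leqslant cp^{9/4}\qquad\text{or}\qquad n\leqslant c\,p^{2+2/(k-2)}/\log^7p .
\]
Then every test with level $\alpha$ at $\N(0,I_D)$ has power at most $\alpha+o(1)$ against some $P\in\mathcal P_k$ with $\TV_\sigma(P,P^\circ)\geqslant\eps$. This $P$ can be chosen with mean zero, $\Sigma_1=\Sigma_2=I_p$ and $\Sigma=0$, and with all factors having the first four moments of $\N(0,1)$.
\end{theorem}

Under the first condition on $n$, the factors in the proof have densities at most $2\varphi$. Hence even sub-Gaussian tails do not bring the exponent below $9/4$. Theorems~\ref{size}--\ref{lower} together give the main result.

\begin{corollary}\label{main}
Fix $\beta\in(\alpha,1)$. Let $n^*(p)$ be the smallest sample size at which some test of \eqref{problem} has level $\alpha$ and power at least $\beta$, uniformly over $\mathcal P_k$. For all large $p$,
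\begin{align*}
c\,p^{2+2/(k-2)}/\log^7p\ \leqslant\ &n^*(p)\ \leqslant\ Cp^{2+2/(k-2)}\log p&&\text{if }4\leqslant k<10,\\
c\,p^{9/4}\ \leqslant\ &n^*(p)\ \leqslant\ Cp^{9/4}\log p&&\text{if }k\geqslant10 .
\end{align*}
\end{corollary}

\subsection{The role of the assumptions}

Suppose first that the data are observed with normal measurement error, so that their law is $P*\N_\sigma$. Then \eqref{problem} prescribes a separation in the ordinary total variation distance between the law of the data and the product of its marginals.

\begin{theorem}\label{noisy}
Given $n\geqslant Cp^{a(\min\{k,6\})}\log p$ observations from $P*\N_\sigma$, there is a level $\alpha$ test of \eqref{problem} whose power tends to one uniformly over the alternatives in $\mathcal P_k$.
\end{theorem}

Theorem~\ref{lower} still applies, because noise can be added to clean data. So the exponent for this problem is also $a(k)$ when $4\leqslant k\leqslant6$. For $k>6$ we show only that it lies between $a(k)$ and $5/2$.

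Second, \citet{CQ} and \citet{HS} do not assume independent factors. They require only that mixed moments of total order at most eight factorize. This is enough for quadratic statistics, but not for an omnibus test.

\begin{theorem}\label{pseudo}
Let $n\leqslant e^{cp}$. Every test with level $\alpha$ at the uniform law on $\{-1,1\}^D$ has power at most $\alpha+o(1)$ against some law $P$ on $\{-1,1\}^D$ such that $\TV_\sigma(P,P^\circ)\geqslant\eps$ and any eight coordinates are independent uniform signs.
\end{theorem}

\section{Conclusion}\label{conclusion}

With independent factors, bounded variance matrices and $k\geqslant4$ moments, all dependence of a fixed smoothed size can be detected from about $p^{a(k)}$ observations, and no test achieves a smaller exponent. The gap between $p$ and $p^{a(k)}$ measures what is saved by testing only uncorrelatedness.

Several questions remain. We have not removed the logarithmic factors, treated dimensions of different orders, or let $\eps$ and $\sigma$ vary with $p$. The exact exponent in Theorem~\ref{noisy} is open for $k>6$. Finally, the scan in \eqref{test} takes exponential time. The statistical query bounds of \citet{DKS} for a single hidden direction suggest that efficient omnibus tests will need further assumptions.

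\appendix
\section{Preliminary lemmas}

Put $s=\sigma/\sqrt2$. Let $H_m(x)=\E(x+\mathrm iG)^m$ be the Hermite polynomials. For a standardized variable $Z$ and $m\in\{3,4,5\}$, we have $\E H_m(Z)=\kappa_m(Z)$ whenever the moment exists. Fix bounded functions $h_0,\ldots,h_5$ such that $h_m$ has the parity of $m$ and
\begin{equation}\label{dual}
\E\,h_m(G)H_l(G)=\mathbb I(l=m),\qquad 0\leqslant l,m\leqslant5 .
\end{equation}
For example, take the basis dual to $H_0,\ldots,H_5$ among polynomials of degree at most five in $L^2([-1,1],\varphi)$, extended by zero.

We use two published matrix inequalities. First, let $M_j$ be independent centered symmetric $D\times D$ matrices with spectral norm at most $v$ and $\sum_j\E M_j^2\preceq\lambda I$. Then \citep[Theorem 1.4]{Tropp}
\begin{equation}\label{bernstein}
\Prob\Big\{\lambda_{\max}\Big(\sum_jM_j\Big)\geqslant t\Big\}\leqslant D\exp\Big(-\frac{t^2/2}{\lambda+vt/3}\Big).
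\end{equation}
Second, a $D\times d$ matrix of independent uniform signs with $d\geqslant D$ has spectral norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ \citep[Theorem 4.4.5]{Vershynin}.

\begin{lemma}\label{smooth}
Let $\mathcal G$ be the set of functions $f(x)=\E g(x+sG)$ on $\R^D$ with $0\leqslant g\leqslant1$.

(1) $\TV_s(P,R)=\sup_{f\in\mathcal G}|Pf-Rf|$, and this distance does not increase when both laws are convolved with a third.

(2) $\|\nabla^mf(x)\|\leqslant\sqrt{m!}\,s^{-m}$ for all $f\in\mathcal G$, $x$ and $m$.

(3) $\TV_s(\N(0,\Omega),\N(0,\tilde\Omega))\leqslant s^{-2}\|\Omega-\tilde\Omega\|$.
\end{lemma}

\begin{proof}
Part (1) follows from the definition. Parseval's identity for the Hermite expansion of $g(x+s\,\cdot)$ gives $\sum_ms^{2m}\|\nabla^mf(x)\|^2/m!=\E g(x+sG)^2\leqslant1$, which proves (2). For (3), interpolate linearly between the two matrices. The derivative of the mean of $f$ is $\frac12\langle\tilde\Omega-\Omega,\E\nabla^2f\rangle$, and (2) applies.
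\end{proof}

\begin{lemma}\label{variance}
Let $m\geqslant2$ and $V=\mu+\Gamma Z$, where $\Gamma\Gamma'\preceq\lambda I$ and the $Z_j$ are independent and standardized with $\E Z_j^{2m}\leqslant B'$. Evaluated at $m$ independent copies of $V$, the kernel \eqref{good} is unbiased for the $m$th cumulant tensor of $V$. For every real tensor $T$,
\[
\mathrm{Var}\langle T,\hat K_m\rangle\leqslant C(m,B',\lambda)\|T\|^2 .
\]
\end{lemma}

\begin{proof}
The sum in \eqref{good} equals $\Gamma\zeta$, where the $\zeta_j=\sum_l\omega^lZ_{lj}$ are independent. The $i$th cumulant of $\zeta_j$ is $\kappa_i(Z_j)\sum_l\omega^{li}$. Hence $\E\zeta_j^i=0$ for $1\leqslant i<m$ and $\E\zeta_j^m=m\kappa_m(Z_j)$. If $\gamma_j$ are the columns of $\Gamma$, this gives $\E\hat K_m=\sum_j\kappa_m(Z_j)\gamma_j^{\otimes m}$, which is the cumulant tensor.

Let $\tilde T=(\Gamma')^{\otimes m}T$, so that $\|\tilde T\|^2\leqslant\lambda^m\|T\|^2$. Then $m\langle T,\hat K_m-\E\hat K_m\rangle$ is the real part of
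\[
\sum_{j_1,\ldots,j_m}\tilde T_{j_1\cdots j_m}\big(\zeta_{j_1}\cdots\zeta_{j_m}-\E\,\zeta_{j_1}\cdots\zeta_{j_m}\big).
\]
Each summand has mean zero in each of the variables it involves. Two summands are therefore orthogonal unless they involve the same set of indices. At most $m^m$ summands share a set, and each bracket has bounded second moment. The variance bound follows.
\end{proof}

In Lemmas~\ref{comparison}--\ref{cells} we assume $4\leqslant k\leqslant10$ and put $\mathcal M=\{m\in\{3,4,5\}:m<k\}$.

A \emph{system} is a finite list of triples $(\gamma_j,Z_j,w_j)$, where $\gamma_j\in\R^D$, $w_j\in[0,1]$, and $Z_j$ is standardized with $\E|Z_j|^k\leqslant2B$. Given a matrix $\Omega\succeq0$, called the \emph{budget}, the system generates the vector
\begin{equation}\label{system}
S=\sum_j\eta_j\gamma_jZ_j+\Big(\Omega-\sum_j\eta_j\gamma_j\gamma_j'\Big)_+^{1/2}G .
\end{equation}
Here $\eta_j$ is Bernoulli$(w_j)$, all the variables are independent, and $(\cdot)_+$ is the positive part of a symmetric matrix. The \emph{tensors} of the system are $T_m=\sum_jw_j\kappa_m(Z_j)\gamma_j^{\otimes m}$, $m\in\mathcal M$.

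\begin{lemma}\label{comparison}
Let two systems, with tensors $T_m$ and $\tilde T_m$, generate $S$ and $\tilde S$ from the same budget $\Omega\preceq(2+s^2)I$. Suppose that each satisfies $|\gamma_j|^2\leqslant v\leqslant\min\{1,s^2/4\}$ and $\sum_jw_j\gamma_j\gamma_j'\preceq\Omega-\frac12s^2I$. Then, with $c,C$ depending only on $(k,B,\sigma)$,
\[
\TV_s(S,\tilde S)\leqslant C\Big(\sum_{m\in\mathcal M}\|T_m-\tilde T_m\|+D^{1/2}v^2+Dv^{k/2-1}+D^2e^{-c/v}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one factor.} Let $M=\lceil k\rceil-1$ and consider one triple $(\gamma,Z,w)$. Let $Z_w$ equal $Z$ with probability $w$ and $G$ otherwise. Define $\beta_3,\ldots,\beta_M$ by the identity of formal series
\[
\E e^{xZ}-\E e^{xG}\equiv\Big(\sum_{m=3}^M\frac{\beta_mx^m}{m!}\Big)\E e^{xZ_w}\pmod{x^{M+1}} .
\]
Only moments of order less than $k$ enter, so $|\beta_m|\leqslant C$. Since $\E e^{xZ_w}=1+x^2/2+\cdots$, the first coefficients are $\E Z^3$, $\E Z^4-3$ and $\E Z^5-10\E Z^3$. Thus $\beta_m=\kappa_m(Z)$ for $m\in\mathcal M$, whatever the value of $w$.

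If $\chi:\R\to\R$ satisfies $|\chi^{(m)}|\leqslant C|\gamma|^m$ for $m\leqslant M+1$, then
\begin{equation}\label{one}
\E\chi(Z)-\E\chi(G)=\sum_{m=3}^M\frac{\beta_m}{m!}\E\chi^{(m)}(Z_w)+O(|\gamma|^k).
\end{equation}
Indeed, by the definition of $\beta_m$ the formula holds without error for polynomials of degree at most $M$. The function $\chi^{(M)}$ is H\"older of order $k-M\in(0,1]$ with constant $C|\gamma|^k$. So, for $0\leqslant m\leqslant M$, the $m$th derivative of the remainder in the Taylor expansion of degree $M$ at zero is at most $C|\gamma|^k|z|^{k-m}$ in absolute value. Taking expectations proves \eqref{one}.

\emph{Step 2: interpolation.} Merge the two lists, multiplying the weights of the first by $1-t$ and those of the second by $t$. Call the weights $w_j(t)$, their constant derivatives $\dot w_j$, and the generated vector $S_t$. Then
\[
\sum_jw_j(t)\gamma_j\gamma_j'\preceq\Omega-\tfrac12s^2I,\qquad\sum_j|\dot w_j|\gamma_j\gamma_j'\preceq2\Omega .
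\]
Fix $f\in\mathcal G$ and put $F(t)=\E f(S_t)$. This expectation is affine in each weight, so $F'(t)=\sum_j\dot w_j\E\Delta_j$. Here $\Delta_j$ is the change in the conditional mean of $f(S_t)$, given $\eta_{-j}=(\eta_l)_{l\ne j}$, when $\eta_j$ is switched from $0$ to $1$.

Let $\mathcal E_j$ be the event $\sum_{l\ne j}\eta_l\gamma_l\gamma_l'+\gamma_j\gamma_j'\preceq\Omega$. Apply \eqref{bernstein} to the matrices $(\eta_l-w_l(t))\gamma_l\gamma_l'$ at deviation $s^2/4$. This gives $\Prob(\mathcal E_j^c)\leqslant De^{-c/v}$.

On $\mathcal E_j$, and given $\eta_{-j}$, the vector $S_t$ is distributed as $U+\gamma_jZ_j$ if $\eta_j=1$ and as $U+\gamma_jG$ if $\eta_j=0$, with the same independent vector $U$. Apply \eqref{one} to $\chi(z)=\E f(U+\gamma_jz)$, using Lemma~\ref{smooth}(2). We obtain
\[
\Delta_j=\sum_{m=3}^M\frac{\beta_{j,m}(t)}{m!}\big\langle\gamma_j^{\otimes m},\E[\nabla^mf(S_t)\mid\eta_{-j}]\big\rangle+O(|\gamma_j|^k).
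\]
Off $\mathcal E_j$, the sum on the right is $O(|\gamma_j|^2)$, and so is $\Delta_j$. To see the latter, note that adding the centered vector $\gamma_jZ_j$ changes the mean of $f$ by $O(|\gamma_j|^2)$. The positive part is a contraction in Frobenius norm, so the normal covariance in \eqref{system} changes by at most $|\gamma_j|^2$, and Lemma~\ref{smooth}(3) applies. Since $\sum_j|\dot w_j||\gamma_j|^2\leqslant CD$, summing over $j$ gives
\[
F'(t)=\sum_{m=3}^M\frac1{m!}\Big\langle\sum_j\dot w_j\beta_{j,m}(t)\gamma_j^{\otimes m},\ \E\nabla^mf(S_t)\Big\rangle+O\big(Dv^{k/2-1}+D^2e^{-c/v}\big).
\]
For $m\in\mathcal M$ the inner sum equals $\tilde T_m-T_m$. For $m\geqslant6$ its squared norm is at most
\[
C\sum_{j,l}|\dot w_j||\dot w_l||\gamma_j'\gamma_l|^m\leqslant Cv^{m-2}\Big\|\sum_j|\dot w_j|\gamma_j\gamma_j'\Big\|^2\leqslant CDv^4 .
\]
Use Lemma~\ref{smooth}(2) once more and integrate over $t\in[0,1]$.
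\end{proof}

Let $\mathcal F$ be the set of laws of finite sums $\sum_j\gamma_jZ_j$ in $\R^D$, where the $Z_j$ satisfy Assumption~\ref{A}(1) and $\sum_j\gamma_j\gamma_j'\preceq2I$. If $P\in\mathcal P_k$ is centered, then both $P$ and $P^\circ$ belong to $\mathcal F$. Fix one representation of each law in $\mathcal F$. Given $\tau>0$, call a factor \emph{strong} if $|\gamma_j|^2>\tau$ and \emph{weak} otherwise. Write $P=P_+*P_-$, where $P_+$ and $P_-$ are the laws of the strong and weak sums.

\begin{lemma}\label{compensation}
There is $A=A(k,B,\sigma)\geqslant1$ with the following property. For all $\tau>0$ and $R,\tilde R\in\mathcal F$, there is a system with $|\gamma_j|^2=A\tau$, with $\sum_jw_j\gamma_j\gamma_j'\preceq\frac12s^2I$, and with tensors
\[
T_m=K_m(\tilde R_-)-K_m(R_-),\qquad m\in\mathcal M .
\]
\end{lemma}

\begin{proof}
Put $v=A\tau$. For each weak factor $(\gamma,Z)$ of $R$ or $\tilde R$ with $\gamma\neq0$, include the triple $(\sqrt v\,\gamma/|\gamma|,\zeta,w)$, where $w=s^2|\gamma|^2/(8v)$ and $\zeta$ has density
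\[
\varphi\Big(1+\sum_{m\in\mathcal M}c_mh_m\Big),\qquad c_m=\pm\frac8{s^2}\,\kappa_m(Z)\Big(\frac{|\gamma|^2}v\Big)^{m/2-1}.
\]
The sign is $+$ for $\tilde R$ and $-$ for $R$. We have $w\leqslant s^2/(8A)$ and $|c_m|\leqslant CA^{-1/2}$. For large $A$, therefore, $w\leqslant1$ and the density lies between $0$ and $2\varphi$. By \eqref{dual}, $\zeta$ is standardized and $\kappa_m(\zeta)=c_m$. Also $\E|\zeta|^k\leqslant2B$.

This triple contributes $\pm\kappa_m(Z)\gamma^{\otimes m}$ to $T_m$. It contributes $s^2\gamma\gamma'/8$ to $\sum_jw_j\gamma_j\gamma_j'$, and these contributions sum to at most $(s^2/8)\cdot4I$.
\end{proof}

Given $\delta\in(0,1)$, from now on we take
\begin{equation}\label{tau}
v=\delta D^{-2/(k-2)},\qquad\tau=v/A,\qquad r=2D/\tau .
\end{equation}
A law in $\mathcal F$ has at most $r$ strong factors. Moreover $r\asymp\tau^{-k/2}\asymp D^{k/(k-2)}\leqslant D^2$, with constants depending on $\delta$.

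\begin{lemma}\label{cells}
For large $D$, the set $\mathcal F$ can be partitioned into at most $\exp(CDr\log D)$ cells, with $C=C(k,B,\sigma,\delta)$, so that any two laws $P,\tilde P$ in one cell satisfy:

(1) $\TV_s(P_+,\tilde P_+)\leqslant\delta$, and $\|K_m(P_+)-K_m(\tilde P_+)\|\leqslant\delta$ for $m\in\mathcal M$;

(2) $\|K_m(P_-)-K_m(\tilde P_-)\|\leqslant\delta$ for $m=2$ and for every $m\in\mathcal M$ with $2m\geqslant k$.
\end{lemma}

\begin{proof}
We record $O(Dr)$ numbers for each law, each of size $O(D^2)$, and round them to multiples of $D^{-4}$. A cell consists of the laws with a given record. This gives the stated number of cells.

Write each strong term as $u_jU_j$, where $u_j=\gamma_j/|\gamma_j|$ and $U_j=|\gamma_j|Z_j$. Put $\ell_j=\lceil|\gamma_j|(4Br/\delta)^{1/k}\rceil$, so that $\Prob(|U_j|\geqslant\ell_j)\leqslant\delta/(4r)$. Since $r^{1/k}\leqslant C\tau^{-1/2}$ and $|\gamma_j|^2>\tau$, we have $\ell_j\leqslant C|\gamma_j|^2/\tau$. Hence $\sum_j\ell_j\leqslant Cr$.

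Record the number of strong factors. For each of them, record $\ell_j$, the coordinates of $u_j$, the cumulants $\kappa_m(U_j)$ for $m\in\mathcal M$, and the local moments
\[
\E\big[(U_j-l/D)^i\,\mathbb I\{l/D\leqslant U_j<(l+1)/D\}\big],\qquad i=0,1,2,\quad-\ell_jD\leqslant l<\ell_jD .
\]
Suppose two laws have the same record, and let $f\in\mathcal G$. Replacing $\tilde u_j$ by $u_j$ changes $\E f(\tilde u_j\tilde U_j)$ by $O(D^{-7/2})$. Expanding $z\mapsto f(u_jz)$ to second order on each interval then gives
\[
|\E f(u_jU_j)-\E f(\tilde u_j\tilde U_j)|\leqslant\frac\delta{4r}+C\ell_jD^{-3}.
\]
Replace the strong factors one at a time. This gives $\TV_s(P_+,\tilde P_+)\leqslant\delta/4+CrD^{-3}\leqslant\delta$ for large $D$. The tensors $K_m(P_+)=\sum_j\kappa_m(U_j)u_j^{\otimes m}$ differ by $O(rD^{-7/2})$. This proves (1).

For (2) with $m=2$, record the $D^2\leqslant Dr$ entries of $K_2(P_-)$. Now let $m\in\mathcal M$ with $2m\geqslant k$, and put $\lambda=\sum_{\rm weak}|\kappa_m(Z_j)||\gamma_j|^m$. Then
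\[
\lambda^2\leqslant CD^2\tau^{m-2}\leqslant C(D/\tau)\,D\tau^{k/2-1}\leqslant Cr .
\]
The tensor $K_m(P_-)$ is $\lambda$ times the mean of a random tensor of the form $\pm u^{\otimes m}$ with $|u|=1$. If that mean is replaced by the average of $N$ independent draws, the expected squared error is at most $\lambda^2/N$. So, for a common $N=O(r)$, some tensor $\lambda N^{-1}\sum_{l\leqslant N}\pm u_l^{\otimes m}$ lies within $\delta/3$ of $K_m(P_-)$. Record $\lambda$, the signs and the vectors $u_l$. Rounding changes this tensor by $o(1)$, which proves (2).
\end{proof}

The last lemma serves the lower bounds, and in it $\tau$ has a new value. Let $D\leqslant d\leqslant D^2$, and let $u_1,\ldots,u_d$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. Write $u_j=u_j^{(1)}+u_j^{(2)}$ for the parts supported on the first and last $p$ coordinates. Put $\tau=D/(2C_0d)$, where $C_0\geqslant2$ is a large absolute constant. By the norm bound for sign matrices and Hoeffding's inequality, with probability $1-o(1)$,
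\begin{equation}\label{typical}
\tau\sum_ju_ju_j'\preceq\tfrac12I,\qquad\max_{j\ne l,\ i=1,2}|u_j^{(i)\prime}u_l^{(i)}|\leqslant C\sqrt{\log D/D}.
\end{equation}
Let $Z_1,\ldots,Z_d$ be independent copies of a standardized variable $Z$ with $\E|Z|^k\leqslant B$. For $\mathbf u=(u_1,\ldots,u_d)$ satisfying \eqref{typical}, let $P_{\mathbf u}$ be the law of
\begin{equation}\label{planted}
\sqrt\tau\sum_ju_jZ_j+\Big(I-\tau\sum_ju_ju_j'\Big)^{1/2}G .
\end{equation}
It belongs to $\mathcal P_k$ and has variance matrix $I_D$.

Let $\Lambda$ be the density of $\sqrt{2\tau}Z+\sqrt{1-2\tau}\,G$ with respect to $\N(0,1)$. For independent $V_i\sim\N(0,I_D)$ and $u$ distributed as $u_1$, put
\[
L_u=\prod_{i=1}^n\Lambda(u'V_i),\qquad\theta=\E_V|\E_uL_u-1| .
\]

\begin{lemma}\label{hybrid}
Every test with level $\alpha$ at $\N(0,I_D)$ has power at most $\alpha+d\theta+o(1)$ against $P_{\mathbf u}$ for some $\mathbf u$ satisfying \eqref{typical}.
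\end{lemma}

\begin{proof}
Put $P_0=\N(0,I_D)$. If $\tau\sum_{l<j}u_lu_l'\preceq\frac12I$, let $P_j$ be the law \eqref{planted} formed from the first $j$ factors only. Otherwise let $P_j=P_{j-1}$.

In the first case, let $R$ be the law of $\sqrt\tau\sum_{l<j}u_lZ_l+(\frac12I-\tau\sum_{l<j}u_lu_l')^{1/2}G$. It does not depend on $u_j$. Then $P_{j-1}=R*\N(0,\frac12I)$, while $P_j$ is the convolution of $R$ with the law of $\sqrt\tau u_jZ+(\frac12I-\tau u_ju_j')^{1/2}G$. After scaling by $\sqrt2$, the latter law has density $\Lambda(u_j'\,\cdot)$ with respect to $\N(0,I_D)$.

Adding independent noise cannot increase total variation. Conditioning on $u_1,\ldots,u_{j-1}$, we conclude that $\TV(\E P_j^{\otimes n},\E P_{j-1}^{\otimes n})\leqslant\theta$. The average power against $P_d$ is therefore at most $\alpha+d\theta$. Finally, $P_d=P_{\mathbf u}$ on the event \eqref{typical}.
\end{proof}

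\section{Proof of main results}

\begin{proof}[\textbf{Proof of Theorem~\ref{witness}}]
By Lyapunov's inequality we may assume $k\leqslant10$. Let $0<\delta<\min\{1,s^2/4\}$ be a constant to be chosen, and use \eqref{tau}. Since $4\leqslant k\leqslant10$, for large $D$,
\begin{equation}\label{errors}
D^{1/2}v^2\leqslant\delta,\qquad Dv^{k/2-1}\leqslant\delta,\qquad D^2e^{-c/v}\leqslant\delta .
\end{equation}

\emph{Step 1: the family.} Call $(P,R)\in\mathcal F^2$ a \emph{hard pair} if $\TV_\sigma(P,R)\geqslant\eps$ and $\|K_m(P)-K_m(R)\|\leqslant\delta$ for all $m\in\mathcal M$ with $2m<k$. Such $m$ lie in $\{3,4\}$. For each ordered pair of cells from Lemma~\ref{cells} that contains a hard pair, choose one such pair $(\tilde P,\tilde R)$ and a set $\mathcal A$ with
\begin{equation}\label{set}
(\tilde P*\N_\sigma)(\mathcal A)-(\tilde R*\N_\sigma)(\mathcal A)\geqslant\eps .
\end{equation}
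Put $f_{\mathcal A}(x)=\Prob(x+sG\in\mathcal A)$. Let $\mathcal W$ consist of the functions $f_{\mathcal A}(\cdot+e)$, where $e$ ranges over an $(s\eps/8)$-net of the ball of radius $2D$. The net can be taken of size $\exp(CD\log D)$. Hence $\log|\mathcal W|\leqslant CDr\log D\leqslant Cp^{a(k)}\log p$.

\emph{Step 2: one noise vector for both laws.} Let $(P,R)$ be any hard pair, and let $(\tilde P,\tilde R)$ represent its pair of cells. We claim that, for $m\in\mathcal M$,
\begin{equation}\label{same}
\big\|\{K_m(\tilde P_-)-K_m(P_-)\}-\{K_m(\tilde R_-)-K_m(R_-)\}\big\|\leqslant4\delta .
\end{equation}
If $2m\geqslant k$, this follows from Lemma~\ref{cells}(2). If $2m<k$, additivity of cumulants shows that the tensor in \eqref{same} equals
\begin{multline*}
\{K_m(\tilde P)-K_m(\tilde R)\}-\{K_m(P)-K_m(R)\}\\
-\{K_m(\tilde P_+)-K_m(P_+)\}+\{K_m(\tilde R_+)-K_m(R_+)\}.
\end{multline*}
Each bracket has norm at most $\delta$, by hardness or by Lemma~\ref{cells}(1).

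Take the system of Lemma~\ref{compensation} for $R$ and $\tilde R$, and let $\Xi$ be the law it generates from the budget $s^2I$. Put $\Omega=K_2(P_-)+s^2I$. If we add the weak factors of $P$ to this system with weights one, the enlarged system generates $P_-*\Xi$ from the budget $\Omega$. From the same budget, the weak factors of $\tilde P$ with weights one generate
\[
\tilde P_-*\N\big(0,\,s^2I+K_2(P_-)-K_2(\tilde P_-)\big).
\]
Both systems satisfy the hypotheses of Lemma~\ref{comparison}, because $\|K_2(P_-)-K_2(\tilde P_-)\|\leqslant\delta\leqslant s^2/2$. That lemma, together with \eqref{errors}, \eqref{same} and Lemma~\ref{smooth}(3), gives $\TV_s(P_-*\Xi,\tilde P_-*\N_s)\leqslant C\delta$. The same argument applies to $R$ and $\tilde R$, whose tensors match exactly. Restoring the strong parts by Lemma~\ref{cells}(1), we obtain
\begin{equation}\label{transfer}
\TV_s(P*\Xi,\tilde P*\N_s)+\TV_s(R*\Xi,\tilde R*\N_s)\leqslant C_1\delta .
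\end{equation}
The constant $C_1$ depends only on $(k,B,\sigma)$. Choose $\delta\leqslant\eps/(8C_1)$.

\emph{Step 3: from noise to a translation.} Since $2s^2=\sigma^2$, \eqref{set} and \eqref{transfer} give
\[
\int\big\{Pf_{\mathcal A}(\cdot+e)-Rf_{\mathcal A}(\cdot+e)\big\}\,\Xi(de)\geqslant7\eps/8 .
\]
By \eqref{system}, $\int|e|^2\,\Xi(de)\leqslant2s^2D$, so $\Xi(|e|>D)=o(1)$. The integrand is at most one. For large $D$ it is therefore at least $3\eps/4$ at some $e$ with $|e|\leqslant D$.

Now let a law be as in the theorem, with mean $\mu$, and suppose that (1) fails. After centering, this law and the product of its marginals form a hard pair. For the uncentered laws, the function $f_{\mathcal A}(\cdot+e-\mu)$ thus has means that differ by at least $3\eps/4$. We have $|e-\mu|\leqslant2D$, and $f_{\mathcal A}$ is $s^{-1}$-Lipschitz. Moving $e-\mu$ to the net loses at most $\eps/4$, which proves (2).
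\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{size}}]
Condition on $V_0$. Under independence, the $V_i$ and $V_i^\circ$ are independent and identically distributed. For each $m$, the tensors $\hat\Delta_{m,l}$ are therefore independent and symmetric in law. It follows that $\Prob(\min_l\hat Q_{m,l}>0)\leqslant2^{-q}\leqslant\alpha/6$. The differences $f(V_i)-f(V_i^\circ)$ are centered and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the scan rejects with probability at most $\alpha/2$. The four bounds sum to $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{power}}]
Let $m\in\{2,3,4\}$ with $2m\leqslant k$. By Lemma~\ref{variance}, each $\hat\Delta_{m,l}$ has mean $\Delta=K_m(P)-K_m(P^\circ)$ and covariance operator $\mathcal C\preceq(C/n)I$, on a space of dimension $D^m$. Thus $\hat Q_{m,l}$ has mean $Q_m$ and variance $2\langle\Delta,\mathcal C\Delta\rangle+\tr(\mathcal C^2)$. Chebyshev's inequality gives
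\begin{equation}\label{cheb}
\Prob\Big(\min_l\hat Q_{m,l}\leqslant0\Big)\leqslant C\Big(\frac1{nQ_m}+\frac{D^m}{n^2Q_m^2}\Big).
\end{equation}
Taking $m=2$ proves part (2).

For part (1), note that $n/D^2\to\infty$. If case (1) of Theorem~\ref{witness} holds, then \eqref{cheb} tends to zero. Otherwise condition on $V_0$. With probability $1-O(1/D)$, the law of $V_1$ has mean of norm at most $D$. Then some $f\in\mathcal W$ has $\E\{f(V_1)-f(V_1^\circ)\mid V_0\}\geqslant\eps/2$. For large $C$ the threshold in \eqref{test} is less than $\eps/4$. By Hoeffding's inequality, the scan then fails to reject with probability at most $e^{-n_0\eps^2/32}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
We apply Lemma~\ref{hybrid} with two choices of $Z$ and $d$. In each case we show that $d\theta\to0$, and that $\TV_\sigma(P_{\mathbf u},P_{\mathbf u}^\circ)\geqslant\eps$ under \eqref{typical}.

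Let $\rho=u'\tilde u$, where $u,\tilde u$ are independent copies of $u_1$. It is symmetric and $\Prob(|\rho|\geqslant t)\leqslant2e^{-Dt^2/2}$, so
\begin{equation}\label{rho}
\E\big[|\rho|^me^{D\rho^2/4}\big]\leqslant C_mD^{-m/2}.
\end{equation}
In both constructions $\Lambda\in L^2(\varphi)$, and Mehler's formula gives
\begin{equation}\label{mehler}
\E_VL_uL_{\tilde u}=\{1+\psi(\rho)\}^n,\qquad\psi(\rho)=\sum_{m\geqslant1}\frac{(2\tau\rho)^m}{m!}\{\E H_m(Z)\}^2 .
\end{equation}

\emph{First construction: fifth cumulants.} Let $Z$ have density $\varphi(1+\kappa h_5)$, where $\kappa=1/\sup|h_5|$. Since $h_5$ is odd, $\E|Z|^k=\E|G|^k$ and $\psi$ is odd. By \eqref{dual}, $Z$ has the first four normal moments and $\kappa_5(Z)=\kappa$. Bessel's inequality gives $|\psi(\rho)|\leqslant(2\tau|\rho|)^5$.

Take $d=\lfloor c_1D^{5/4}\rfloor$, with $c_1$ chosen below. Then $\tau\asymp D^{-1/4}$. If $n\leqslant cp^{9/4}$ with $c$ small, then $n(2\tau)^5\leqslant D/8$. By \eqref{rho} and \eqref{mehler},
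\[
\theta^2\leqslant\E\cosh\{n\psi(\rho)\}-1\leqslant D^2\,\E\big[\rho^{10}e^{D\rho^2/8}\big]\leqslant CD^{-3}.
\]
Hence $d\theta=O(D^{-1/4})$.

For the separation, put $T=K_5(P_{\mathbf u})-K_5(P_{\mathbf u}^\circ)$. Then $T=\kappa\tau^{5/2}\sum_jt_j$, where
\[
t_j=u_j^{\otimes5}-(u_j^{(1)})^{\otimes5}-(u_j^{(2)})^{\otimes5}.
\]
We have $\|t_j\|^2=15/16$, and \eqref{typical} gives $|\langle t_j,t_l\rangle|\leqslant C(\log D/D)^{5/2}$ for $j\ne l$. So, for large $D$, $\|T\|^2\geqslant\kappa^2d\tau^5/2\geqslant c'c_1^{-4}$ with an absolute constant $c'>0$.

Evaluate $\langle T,\hat K_5\rangle$ at five observations from $P_{\mathbf u}*\N_\sigma$ or from $P_{\mathbf u}^\circ*\N_\sigma$. By Lemma~\ref{variance}, its two means differ by $\|T\|^2$ and its variances are at most $C(\sigma)\|T\|^2$. For any two laws, independent maximal couplings show that $\{1-\TV(P,R)\}^5\leqslant1-\TV(P^{\otimes5},R^{\otimes5})$. Chebyshev's inequality now yields
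\[
\{1-\TV_\sigma(P_{\mathbf u},P_{\mathbf u}^\circ)\}^5\leqslant8C(\sigma)/\|T\|^2 .
\]
A small enough $c_1$ makes the right side at most $(1-\eps)^5$.

\emph{Second construction: rare large values.} Fix $\lambda$ with $1-e^{-\lambda}>\eps$, and put
\[
d=\big\lfloor c_2(D/\log D)^{k/(k-2)}\big\rfloor,\qquad w=\lambda/d,\qquad b^2=C_2\log D,\qquad J=b/\sqrt\tau .
\]
Here $C_2=C_2(\sigma)$ is large, and $c_2\leqslant1$ is then chosen small. Let $Z$ have atoms of mass $w/2$ at $\pm J$, together with a continuous part of density $(1+h)\varphi$, where
\[
h=-w\{h_0+H_2(J)h_2+H_4(J)h_4\}.
\]
We have $wJ^k\leqslant Cc_2^{k/2-1}$ and $\sup|h|\leqslant CwJ^4\leqslant CwJ^k$. For small $c_2$, therefore, $|h|\leqslant1$ and $\E|Z|^k\leqslant(1+\sup|h|)\E|G|^k+wJ^k\leqslant B$. By \eqref{dual} this is a symmetric probability law with the first five normal moments. Since $k/(k-2)\leqslant2$, the second condition of the theorem implies
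\begin{equation}\label{nbound}
n\leqslant Dd/\log^5D\leqslant D^3/\log^7D .
\end{equation}

We first bound $\psi$. The definition of $H_m$ gives $H_m(J)^2\leqslant\E(J^2+G^2)^m\leqslant2^m(J^{2m}+2^mm!)$. Using this for the atoms and Bessel's inequality for $h$,
\begin{align}
0\leqslant\psi(\rho)&\leqslant2(2\tau\rho)^6\sup h^2+2w^2\sum_{m\geqslant6}\Big\{\frac{(4b^2|\rho|)^m}{m!}+(8\tau|\rho|)^m\Big\}\notag\\
&\leqslant Cw^2b^{12}\rho^6e^{4b^2|\rho|}.\label{psi}
\end{align}
Put $\rho_0=1/(8C_2)$. For $|\rho|\leqslant\rho_0$ we have $e^{4b^2|\rho|}\leqslant D^{1/2}$. Also $nw^2\leqslant C$, so $n\psi(\rho)\leqslant D\rho^2/8$ on this range for large $D$. Since $4b^2|\rho|\leqslant D\rho^2/8+32b^4/D$, \eqref{rho} and \eqref{psi} give
\begin{equation}\label{small}
\E\big[\big(\{1+\psi(\rho)\}^n-1\big)\mathbb I(|\rho|\leqslant\rho_0)\big]\leqslant\E\big[n\psi(\rho)e^{D\rho^2/8}\big]\leqslant Cnw^2b^{12}D^{-3}.
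\end{equation}

Larger values of $|\rho|$ require truncation. Write $\Lambda=1+\bar h+wg$. Here $\bar h$ is obtained from $h$ by multiplying its $m$th Hermite coefficient by $(2\tau)^{m/2}$, and $g\varphi$ is the density of the equal mixture of $\N(\pm\sqrt2\,b,1-2\tau)$. In the norms of $L^{t}(\varphi)$, \eqref{dual} and Bessel's inequality give
\[
\|\bar h\|_2^2\leqslant Cw^2(1+\tau^2J^4+\tau^4J^8)+(2\tau)^6\sup h^2\leqslant Cw^2b^8 .
\]
The density of $\N(x,1-2\tau)$ is at most $\sqrt2$ times that of $\N(x,1)$. With $\nu=b^{-2}$, it follows that $\|g\|_{1+\nu}\leqslant\sqrt2\,e$. Minkowski's inequality gives $\|\Lambda\|_{1+\nu}\leqslant1+Cwb^4$.

Put $\tilde L_u=L_u\mathbb I(L_u\leqslant e^{\rho_0^2D/4})$. By \eqref{nbound},
\[
\pi:=\E_V(L_u-\tilde L_u)\leqslant e^{-\nu\rho_0^2D/4}\,\E_VL_u^{1+\nu}\leqslant\exp\Big(-\frac{\rho_0^2D}{4b^2}+Cnwb^4\Big)\leqslant e^{-cD/\log D}.
\]
The quantity $\E_V\tilde L_u\tilde L_{\tilde u}$ is at most $\{1+\psi(\rho)\}^n$, and also at most $e^{\rho_0^2D/4}$. Use the first bound and \eqref{small} for $|\rho|\leqslant\rho_0$, and the second bound elsewhere. Since $\E_V\E_u\tilde L_u=1-\pi$, the Cauchy--Schwarz inequality gives
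\[
\theta\leqslant\pi+\big(Cnw^2b^{12}D^{-3}+2e^{-\rho_0^2D/4}+2\pi\big)^{1/2}.
\]
By \eqref{nbound}, $d\theta=O(\log^{-1/2}D)$.

For the separation, let $V\sim P_{\mathbf u}*\N_\sigma$, and say that factor $j$ \emph{jumps} if $|Z_j|=J$. Consider the $2d$ projections $u_j^{(i)\prime}V$. A jump of factor $j$ contributes $\pm b/2$ to $u_j^{(i)\prime}V$. With probability $1-o(1)$ at most $\log D$ factors jump, and then by \eqref{typical} the other jumps contribute $o(1)$.

Given the set of jumps, the remaining factors are independent and symmetric, with densities at most $4\varphi$. Together with the normal terms, their contribution to each projection is sub-Gaussian with variance proxy $C(1+\sigma^2)$. For large $C_2$, a union bound shows that all these contributions are at most $b/8$ in absolute value with probability $1-o(1)$. Hence, with probability $1-o(1)$, simultaneously for all $j$ and $i$,
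\[
|u_j^{(i)\prime}V|\geqslant b/4\quad\Longleftrightarrow\quad\text{factor $j$ jumps}.
\]
Consider the event that both projections reach $b/4$ in absolute value for some $j$. Under $P_{\mathbf u}*\N_\sigma$ its probability is at least $1-e^{-\lambda}-o(1)$. Under $P_{\mathbf u}^\circ*\N_\sigma$ the two halves come from independent draws, so its probability is at most $dw^2+o(1)=o(1)$. Thus $\TV_\sigma(P_{\mathbf u},P_{\mathbf u}^\circ)\geqslant\eps$ for large $D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{noisy}}]
We may assume $k\leqslant6$. Then $2m\geqslant k$ for every $m\in\mathcal M$, so Lemma~\ref{cells}(2) covers all these orders and every separated pair is hard. Step 2 in the proof of Theorem~\ref{witness} now applies with the empty system in place of that of Lemma~\ref{compensation}, that is, with $\Xi=\N_s$. It shows that laws in one cell are within $C\delta$ in $\TV_\sigma$, with $C$ independent of $\delta$.

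Choose $C\delta\leqslant\eps/8$. For a centered alternative $P$, the set $\mathcal A$ in \eqref{set} then satisfies
\[
(P*\N_\sigma)(\mathcal A)-(P^\circ*\N_\sigma)(\mathcal A)\geqslant3\eps/4 .
\]
Both probabilities are $\sigma^{-1}$-Lipschitz under translation of $\mathcal A$. Apply the scan in \eqref{test} to the functions $\mathbb I(\cdot+e\in\mathcal A)$, with $e$ in the same net as before. Its level and power follow exactly as in the proofs of Theorems~\ref{size} and~\ref{power}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{pseudo}}]
By \citet{ABI}, there is a multiset $\mathcal S$ of at most $D^C$ points of $\{-1,1\}^D$ such that any eight coordinates of a uniform element $\varsigma$ are independent uniform signs. Put $N=\lceil e^{3cp}\rceil$, and draw $z_1,\ldots,z_N$ independently and uniformly from $\{-1,1\}^D$. Let $P$ be the law of the coordinatewise product $\varsigma\circ z_I$, where $I$ is uniform on $\{1,\ldots,N\}$ and independent of $\varsigma$. Any eight coordinates of this vector are independent uniform signs.

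Average over the $z_i$. Then $n$ observations are independent and uniform on the cube, conditionally on no index being repeated. A repetition has probability at most $n^2/N\to0$. The average power is therefore at most $\alpha+o(1)$.

It remains to check the separation. Let $c$ be small. By Hoeffding's inequality, except with probability $2N^2|\mathcal S|^2e^{-p/8}=o(1)$, any two support points with different indices have inner product at most $p/2$ on each half. Let $\mathcal A$ be the set of vectors whose inner product with some support point is at least $7D/8$. Then $(P*\N_\sigma)(\mathcal A)\to1$.

Under $P^\circ$, the two halves have different indices with probability $1-1/N$. In that case the inner product with every support point is at most $3D/4$. Hence
\[
(P^\circ*\N_\sigma)(\mathcal A)\leqslant N^{-1}+N|\mathcal S|e^{-D/(128\sigma^2)}\to0 .
\]
So $\TV_\sigma(P,P^\circ)\geqslant\eps$ with probability $1-o(1)$, which completes the proof.
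\end{proof}

\end{document}
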